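# A Short Proof of the Confounding Bounds in Latent Model-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Confounded offline data cannot identify the causal transition model of a partially observable environment, but it does constrain it. The main theorem of Gasse, Grasset, Gaudron and Oudeyer expresses this as a lower and an upper bound on the causal probability of a trajectory. We prove both bounds in a few lines. They do not depend on what the offline expert does away from the trajectory in question, so we may assume that it plays the prescribed actions there. The theorem then reduces to the fact that one term of a non-negative sum is at most the whole sum. The argument also avoids an invalid step in the published proof, and recovers a tighter bound of Zhang and Bareinboim.

## 1 Introduction

Suppose you watch a colleague get coffee from a temperamental machine by pressing three buttons in a row. Would the same presses work for you? Perhaps not, since your colleague may have been reacting to a noise that you did not hear. Yet if this happens almost every morning, the sequence must be a good one, whatever the reason for choosing it.

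Manski [8] and Robins [9] turned such reasoning into bounds on causal effects. Gasse et al. [6, Theorem 1] give a version for Partially-Observable Markov Decision Processes (POMDPs), and use it to explain why confounded data can help a reinforcement learning (RL) agent. Its upper bound is the delicate part. It involves a product of action probabilities, each conditioned on a different history, and this product can exceed the probability that the expert plays those actions.

Earlier arguments handle the time steps through a recursion, or by splitting on the first time the expert departs from the prescribed actions. Here we change the expert instead. We make three contributions:

1. We prove the theorem directly from the definition of the model, by applying the single-decision argument once to a modified expert (section 3.2).
2. We show on a small example why the modification is needed, and why the published derivation of the upper bound is incomplete (section 3.2).
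3. We read a known tighter bound off the same proof, and justify the passage to infinite data (section 3.3).

## 2 Background

### 2.1 Notation

We keep the notation of [6]. All variables are discrete, and $x_{0\to t}$ stands for $(x_0,\dots,x_t)$. Observations lie in $\mathcal O$, actions in $\mathcal A$, and latent states in $\mathcal Z$. A history is $h_t=(o_0,a_0,\dots,o_t)$, and an episode $\tau$ is a history of fixed length $N$. The index $i=0$ marks the observational regime, and $i=1$ the interventional one.

### 2.2 The augmented POMDP

A model $q$ consists of dynamics $q_{init},q_{trans},q_{obs}$, a privileged policy $q_{prv}(a_t|h_t,z_t)$, which we call the expert, and a standard policy $q_{std}(a_t|h_t)$. Let $\mathcal Q$ be the family of these models. For $T\le N$, collect the factors of the dynamics in

$$w(h_T,z_{0\to T})=q_{init}(z_0)\,q_{obs}(o_0|z_0)\prod_{t=0}^{T-1}q_{trans}(z_{t+1}|z_t,a_t)\,q_{obs}(o_{t+1}|z_{t+1}).$$

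When the expert chooses the actions, we have

$$q(h_T|i=0)=\sum_{z_{0\to T}}w(h_T,z_{0\to T})\prod_{t=0}^{T-1}q_{prv}(a_t|h_t,z_t). \tag{1}$$

When the actions are imposed, the policy factors disappear:

$$q(o_{0\to T}|do(a_{0\to T-1}))=\sum_{z_{0\to T}}w(h_T,z_{0\to T}). \tag{2}$$

Multiplying (2) by $\prod_t q_{std}(a_t|h_t)$ gives $q(h_T|i=1)$. The law of $o_0$ is the same in all three cases.

The causal transition model $q(o_{t+1}|o_{0\to t},do(a_{0\to t}))$ is the ratio of (2) at lengths $t+1$ and $t$, so that

$$\prod_{t=0}^{T-1}q(o_{t+1}|o_{0\to t},do(a_{0\to t}))=q(o_{1\to T}|o_0,do(a_{0\to T-1})). \tag{3}$$

Since (2) is at least (1), these ratios are defined whenever $q(h_{T-1}|i=0)>0$.

## 3 Bounding interventions with observational data

### 3.1 Problem statement

Let $p$ be the true model. As in [6], the latent space is large enough to contain the true state space, so $p\in\mathcal Q$. Given observational episodes $\mathcal D_{prv}\sim p(\tau|i=0)$ and interventional episodes $\mathcal D_{std}$, the learner selects

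$$\hat q\in\arg\max_{q\in\mathcal Q}\ \sum_{\tau\in\mathcal D_{prv}}\log q(\tau|i=0)+\sum_{\tau\in\mathcal D_{std}}\log q(\tau|i=1). \tag{4}$$

In [6], the regime $|\mathcal D_{prv}|\to\infty$ means that the observational law is fitted exactly:

$$\hat q(\tau|i=0)=p(\tau|i=0)\quad\text{for all }\tau. \tag{5}$$

We adopt the same meaning, and treat the limit along growing samples in proposition 3. What does (5) imply about the causal transition model of $\hat q$?

### 3.2 Theoretical analysis

**Theorem 1** (Gasse et al. [6])**.** *In the regime $|\mathcal D_{prv}|\to\infty$, let $\mathcal D_{std}$ be arbitrary. For every $T\ge1$ and every history $h_T$ with $p(h_{T-1},a_{T-1}|i=0)>0$,*

$$0\le\prod_{t=0}^{T-1}\hat q(o_{t+1}|o_{0\to t},do(a_{0\to t}))-\prod_{t=0}^{T-1}p(a_t|h_t,i=0)\,p(o_{t+1}|h_t,a_t,i=0)\le1-\prod_{t=0}^{T-1}p(a_t|h_t,i=0).$$

*Proof.* The complete argument is in appendix A. $\square$

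Intuitively, the difference in the middle is at most the probability that the expert fails to play $a_{0\to T-1}$. But this difference is shared by all experts that agree along $h_T$, so we are free to use the most obedient among them.

**Guiding example.** *We play the door problem of [6] for two rounds. A hidden light is red with probability $0.6$ and green otherwise, and it keeps its color. The door starts closed. After each press it is open exactly when the button matches the light: A for red, B for green. The expert presses A with probability $0.9$ under red and $0.4$ under green.*

*Consider the trajectory (A, open, A, open). Its causal probability is $0.6$, and its observational probability is $0.6\times0.9^2=0.486$. The action probabilities along it are $0.7$ and $0.9$, with product $0.63$. Theorem 1 therefore gives the interval $[0.486,\,0.856]$.*

*The expert presses A twice with probability only $0.486+0.4\times0.4^2=0.55$, so the single-decision argument gives the weaker upper bound $0.936$. Now tell the expert always to press A after (A, closed). Nothing changes along our trajectory, but the probability of pressing A twice rises to $0.486+0.4\times0.4=0.646$. This exceeds $0.63$, and the same argument now suffices.*

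The example also locates a gap in [6, Appendix D]. The last inequality of that proof amounts to

$$\sum_{z_{0\to T}}q(z_0|o_0)\prod_{t=0}^{T-1}q_{trans}(z_{t+1}|z_t,a_t)\,q_{prv}(a_t|h_t,z_t)\ \ge\ \prod_{t=0}^{T-1}q(a_t|h_t,i=0).$$

With $z_t$ the state of the light and the door, the left side is $0.55$ and the right side is $0.63$. That step is therefore false in general, although the theorem is true.

### 3.3 Scope of the analysis

Stopping our proof one inequality early gives the upper bound of Zhang and Bareinboim [11], with their recursion unrolled. In the guiding example it equals $0.84$.

**Corollary 2.** *The right-hand side in theorem 1 can be replaced by the following quantity, which is never larger:*

$$\sum_{t=0}^{T-1}p(h_t|o_0,i=0)\,\bigl(1-p(a_t|h_t,i=0)\bigr).$$

*Proof.* This is shown in appendix B. $\square$

Theorem 1 and corollary 2 hold for arbitrary discrete spaces. The passage from (4) to (5) is asserted without proof in [6]. We supply it under a condition that is automatic when $\mathcal O$ and $\mathcal A$ are finite.

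**Proposition 3.** *Suppose that $p(\tau|i=0)$ has finite entropy, and fix any finite $\mathcal D_{std}$. Let $\hat q_n$ solve (4) when $\mathcal D_{prv}$ consists of the first $n$ episodes of an i.i.d. sequence from $p(\tau|i=0)$. Almost surely, $\hat q_n(\cdot|i=0)\to p(\cdot|i=0)$ in total variation, and every limit point of the product (3) for $\hat q_n$ obeys the bounds of theorem 1.*

*Proof.* This is shown in appendix C. $\square$

## 4 Related work

**Earlier proofs.** The journal proof [6] establishes a latent-path identity by a backward recursion on belief states, splits it into two sums, and ends with the step discussed in section 3.2. The preprint [5] instead expands over action sequences, groups them by their first departure from the prescribed one, and bounds the groups. Our proof needs neither the recursion nor the grouping.

**Natural bounds.** The single-decision bound is due to Manski [8] and Robins [9], and the final display in appendix A is their argument. Applying it to a whole action sequence is standard [7, Section 4.3]. As the guiding example shows, doing so with the original expert does not yield theorem 1.

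**Sequential bounds.** The closest result is that of Zhang and Bareinboim [11]; see also [2, Theorem 11]. They show that appending an observation cannot widen the gap between interventional and observational probabilities, and iterate this to obtain the bound in corollary 2. Cornish et al. [4] obtain related bounds by stopping potential outcomes at the first departure from the prescribed actions; see also [10, Theorem 4.4.1]. To reach theorem 1 along either route, one writes the bound as a sum over departure times, estimates each term, and telescopes. Our proof never forms this sum and uses no counterfactual variables. Alvarez and Ferrando [1] give sharp bounds for confounders that last a single step, which excludes the persistent hidden state of a POMDP.

**Modifying a process.** Altering a process once the event of interest has been decided is a familiar device, used for example in the "identical until bad" arguments of cryptography [3]. Our contribution is its use to reduce theorem 1 to the single-decision argument, which we have not seen elsewhere. We claim no new bound.

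## 5 Discussions

We have shown that the sequential bound of [6] follows from the classical single-decision bound, applied to a well-chosen expert. The proof uses two features of the model: the expert contributes factors that are at most one, and the probability of a history involves the expert only along that history. It therefore applies unchanged when the dynamics and the expert depend on the whole latent past. Like the original result, it concerns infinite observational data and gives no finite-sample rate.

# Appendices

## A Proof of Theorem 1

Fix $h_T$, and abbreviate $o=o_{1\to T}$ and $a=a_{0\to T-1}$. Let $q$ be any model with $q(h_{T-1},a_{T-1}|i=0)>0$. For $o'\in\mathcal O^T$, put

$$f(o')=q(o'|o_0,do(a)),\qquad g(o')=q(o',a|o_0,i=0),\qquad \alpha_t=q(a_t|h_t,i=0).$$

By (3), (5) and the chain rule, the theorem is the case $q=\hat q$ of the following statement.

**Theorem 1** (restated for any such $q$)**.**

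$$0\le f(o)-g(o)\le1-\prod_{t=0}^{T-1}\alpha_t. \tag{6}$$

*Proof.* By (1) and (2), the numbers in (6) involve the expert only at the histories $h_0,\dots,h_{T-1}$. We may therefore assume that, at each time $t<T$, the expert plays $a_t$ with certainty after every history other than $h_t$.

Given any history at time $t$, the action $a_t$ now has probability either $\alpha_t$ or $1$, hence at least $\alpha_t$. By the chain rule,

$$\sum_{o'}g(o')=\prod_{t=0}^{T-1}q(a_t|o_0,a_{0\to t-1},i=0)\ \ge\ \prod_{t=0}^{T-1}\alpha_t.$$

Moreover $f$ sums to one, and $g\le f$ everywhere because the policy factors in (1) are at most one. Hence

$$0\ \le\ f(o)-g(o)\ \le\ \sum_{o'}\bigl(f(o')-g(o')\bigr)\ \le\ 1-\prod_{t=0}^{T-1}\alpha_t.\qquad\square$$

## B Proof of Corollary 2

The sum in the last display equals $1-q(a|o_0,i=0)$, the probability given $o_0$ that the modified expert departs from $a$. A departure occurs exactly when, for some $t<T$, the history is $h_t$ and the action differs from $a_t$. These events are disjoint. Their probabilities are $q(h_t|o_0,i=0)(1-\alpha_t)$, which the modification leaves unchanged. It remains to start from $q=\hat q$ and use (5). $\square$

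## C Proof of Proposition 3

Write $P=p(\cdot|i=0)$ and $Q_n=\hat q_n(\cdot|i=0)$. Let $P_n$ be the empirical law of the $n$ observational episodes, and let $\mathrm H$ denote entropy. Almost surely, the strong law of large numbers gives $P_n\to P$ pointwise and $-\sum_\tau P_n(\tau)\log P(\tau)\to\mathrm H(P)$. Fatou's lemma gives $\liminf_n\mathrm H(P_n)\ge\mathrm H(P)$. Hence $D_{KL}(P_n\|P)\to0$.

For $0<\varepsilon<1$, define $q_\varepsilon\in\mathcal Q$ by mixing each kernel of $p$ with a full-support distribution of weight $\varepsilon$. Each summand of (1) for a whole episode has $3N+2$ factors, so

$$q_\varepsilon(\tau|i=0)\ge(1-\varepsilon)^{3N+2}P(\tau).$$

Also, $C_\varepsilon=-\sum_{\tau\in\mathcal D_{std}}\log q_\varepsilon(\tau|i=1)$ is finite. The model $\hat q_n$ scores at least as well as $q_\varepsilon$ in (4), and its own interventional term is non-positive. Therefore

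$$D_{KL}(P_n\|Q_n)\le D_{KL}(P_n\|P)-(3N+2)\log(1-\varepsilon)+C_\varepsilon/n.$$

Letting $n\to\infty$ and then $\varepsilon\to0$ shows that $D_{KL}(P_n\|Q_n)\to0$. Pinsker's inequality $\|\mu-\nu\|_1^2\le2D_{KL}(\mu\|\nu)$, applied to both divergences, yields $\|Q_n-P\|_1\to0$.

If $P(h_{T-1},a_{T-1})>0$, then (6) applies to $\hat q_n$ for all large $n$. Its terms $g(o)$ and $\alpha_t$ converge to their values under $p$, so every limit point of $f(o)$ obeys the bounds of theorem 1. $\square$
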